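\documentclass[10pt,letterpaper,oneside,journal]{IEEEtran}

\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\er}{\varepsilon}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\erfi}{erfi}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Boundary Feedback for a Class of Lipschitz Parabolic--Elliptic PDE Systems: A Short Proof by One Commutator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a short proof of the backstepping stabilization theorem of Fenza, Labbadi and Ouzahra for a one-dimensional parabolic--elliptic system with globally Lipschitz nonlinearities. Two constants in their parameter condition are corrected, and counterexamples show that neither correction can be omitted. The proof writes the backstepping transformation as the exponential of an elementary integral operator whose commutator with the second derivative is the identity. Convergence of their observer and stability under output feedback are also proved, under explicit parameter inequalities.
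\end{abstract}

\section{Introduction}

Models of chemotaxis and of lithium-ion cells couple a parabolic equation to an elliptic one, and the coupling can destroy stability. Alalabi and Morris \cite{AM} stabilized a linear system of this kind with one Neumann input, under a parameter inequality, using the backstepping transformation of the heat equation \cite{SK,KS}. Fenza, Labbadi and Ouzahra \cite{FLO} added globally Lipschitz nonlinearities. Their main theorem \cite[Thm.~5]{FLO} imports a kernel equation, a second equation for the inverse kernel, and bounds on both kernels. They then obtain the target system by differentiating a Volterra integral and integrating by parts, and estimate it term by term. A related small-gain theory for nonlocal nonlinearities, which leaves well-posedness aside, is given in \cite{KK}.

The first contribution of this note is a proof based on the identity
\[
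(Bu)''=Bu''+u,\qquad (Bu)(x):=\frac x2\int_0^x u(y)\,dy,
\]
valid when $u'(0)=0$. The backstepping transformation with gain $c_1$ turns out to be $e^{c_1B}$. Its inverse is therefore $e^{-c_1B}$, and the target system follows by summing the identity over the exponential series. The kernel equation is used only to check that the feedback is the one in \cite{FLO}. No lemma of \cite{FLO} or \cite{AM} is assumed.

The second contribution concerns the statement. As printed, \cite[Thm.~5]{FLO} is false: it omits the norm of the elliptic resolvent and misquotes a constant from \cite{AM}. We prove it with these two constants restored, for the same feedback, nonlinearities and initial data, and show that each correction is needed. We also treat the observer and the output feedback of \cite{FLO}, under explicit parameter inequalities.

Several ingredients are known. The transformation, its Bessel kernel and the use of characteristic coordinates come from \cite{SK,KS}, and our bound on the kernel series is that of \cite[Lemma~7]{AM}. Operators that shift the spectral parameter are called Vekua--Erd\'elyi--Lowndes transmutations \cite[Sec.~6.1.4]{KaSi}. Inversion by reversing the gain is visible in the Bessel formulas, and also appears in \cite{Kr}. The operator $B$ is a one-sided version of the time-of-arrival operator of quantum mechanics, which is canonically conjugate to the free Hamiltonian \cite{AB,GCB}. Exponentiating such a relation is a standard computation. What we add is its use in place of the kernel calculus, which we have not seen in the backstepping literature.

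The system of \cite{FLO}, for $x\in(0,1)$ and $t>0$, is
\begin{gather}
u_t=u_{xx}-\rho u+f_1(u)+\alpha v+f_2(v),\label{e1}\\
0=v_{xx}-\gamma v+\beta u+f_3(u),\label{e2}\\
u_x(0,t)=v_x(0,t)=v_x(1,t)=0,\quad u_x(1,t)=\omega(t),\label{e3}\\
u(\cdot,0)=u_0,\qquad v(\cdot,0)=v_0.\label{e4}
\end{gather}
Here $\rho,\alpha,\beta,\gamma$ are real and $\omega$ is the input. We write $L^2=L^2(0,1)$, and $\|\cdot\|$ denotes its norm as well as the operator norm on it.

\section{Main results}

\subsection{Boundary control for \eqref{e1}--\eqref{e4}}

The standing hypotheses are those of \cite{FLO}.

\begin{assumption}\label{A}
For $i=1,2,3$, the map $f_i:L^2\to L^2$ is globally $M_i$-Lipschitz and $f_i(0)=0$. Moreover, $\gamma\ne-(n\pi)^2$ for all integers $n\ge0$.
\end{assumption}

Let $\Delta$ be the Neumann Laplacian and $R=(\gamma I-\Delta)^{-1}$. The cosine basis shows that
\[
r_\gamma:=\|R\|=\max_{n\ge0}\,|\gamma+(n\pi)^2|^{-1}.
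\]
Define
\[
V(u)=R(\beta u+f_3(u)),\quad F(u)=f_1(u)+\alpha V(u)+f_2(V(u)).
\]
These maps vanish at $0$ and are Lipschitz on $L^2$, with respective constants
\begin{equation}\label{M}
M_v=r_\gamma(|\beta|+M_3),\qquad M=M_1+(M_2+|\alpha|)M_v.
\end{equation}
The elliptic problem says that $v=V(u)$, and \eqref{e1} becomes
\begin{equation}\label{red}
u_t=u_{xx}-\rho u+F(u).
\end{equation}
Initial data are called \emph{consistent} if $u_0\in L^2$ and $v_0=V(u_0)$.

Let $X=\{u\in H^2(0,1):u'(0)=0\}$, a Banach space with the norm $\|u\|+\|u''\|$. A \emph{solution} is a pair $(u,V(u))$ with
\[
u\in C([0,\infty);L^2)\cap H^1_{\rm loc}((0,\infty);L^2)\cap L^2_{\rm loc}((0,\infty);X)
\]
that takes the initial data and satisfies \eqref{red} and $u_x(1,t)=\omega(t)$ for almost every $t$.

Fix a gain $c_1>0$. Let $k$ be the $C^2$ solution on $0\le y\le x\le1$ of
\begin{equation}\label{ker}
k_{xx}-k_{yy}=c_1k,\quad k_y(x,0)=0,\quad k(x,x)=-\tfrac12c_1x.
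\end{equation}
Its existence and uniqueness are part of the proof below. The transformation and the feedback of \cite{FLO} are
\begin{gather}
(Tu)(x)=u(x)-\int_0^xk(x,y)u(y)\,dy,\label{T}\\
\omega(t)=\int_0^1k_x(1,y)u(y,t)\,dy+k(1,1)u(1,t).\label{fb}
\end{gather}
Finally, let $N_{c_1}>0$ be the constant of \cite[Lemma~7]{AM}:
\begin{align}
N_{c_1}^2&=\frac{c_1\pi}{8}\erfi\Big(\sqrt{\tfrac{c_1}2}\Big)\erf\Big(\sqrt{\tfrac{c_1}2}\Big)\notag\\
&=\frac{c_1^2}{4}\int_0^1\!\!\int_0^1e^{c_1(x^2-y^2)/2}\,dy\,dx.\label{N}
\end{align}

\begin{theorem}\label{main}
Let Assumption~\ref{A} hold and let $c_1>0$. Then $T=e^{c_1B}$. Put $\kappa=\|T\|\,\|T^{-1}\|$ and $K=c_1+\rho-\kappa M$. For all consistent data, the closed loop \eqref{e1}--\eqref{e4}, \eqref{fb} has a unique solution, and
\begin{equation}\label{est}
\|u(t)\|+\|v(t)\|\le\kappa(1+M_v)\,e^{-Kt}\|u_0\|,\qquad t\ge0.
\end{equation}
Moreover, $\kappa\le(1+N)^2$ whenever $N$ bounds the $L^2$ norms of the kernels of $T-I$ and $T^{-1}-I$, and $N=N_{c_1}$ is such a bound. In particular, if
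\begin{equation}\label{K1}
K_1:=c_1+\rho-M(1+N_{c_1})^2>0,
\end{equation}
then the closed loop is exponentially stable in $L^2\times L^2$ with rate $K_1$.
\end{theorem}

The prefactor in \eqref{est} depends only on $c_1,\beta,\gamma$ and $M_3$.

The rate printed in \cite[Thm.~5]{FLO} is
\[
K_1^\circ=c_1+\rho-M^\circ(1+N^\circ_{c_1})^2 .
\]
Here $M^\circ$ is $M$ with $1$ in place of $r_\gamma$, and $N^\circ_{c_1}$ is given by the first line of \eqref{N} with $\sqrt{2/c_1}$ in place of $\sqrt{c_1/2}$. The argument in \cite{FLO} takes for granted that $r_\gamma\le1$ and that $N^\circ_{c_1}$ bounds the two kernels. Whenever these two estimates are true, Theorem~\ref{main} gives $K\ge K_1^\circ$, and so yields the printed statement. The next result, which the theorems do not use, completes the comparison.

\begin{proposition}\label{sharp}
Let Assumption~\ref{A} hold.
\begin{enumerate}
\item One has $\kappa\le e^{c_1/4}$. Hence $K\ge K_1^\circ$ if $r_\gamma\le1$ and $c_1\le4\ln4$.
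\item Let $f_1=f_2=f_3=0$, $\beta=\gamma=1$ and $\alpha=\rho=-1-\pi^2$. Then $r_\gamma=1$, and $K_1^\circ>0$ for $c_1=100$. Yet no input makes the solution with $u_0=v_0=1$ tend to zero.
\item For each admissible $\gamma$, the last assertion of Theorem~\ref{main} becomes false if $r_\gamma$ is replaced in \eqref{M} by any $r\in[0,r_\gamma)$.
\end{enumerate}
\end{proposition}

\subsection{State observer for \eqref{e1}--\eqref{e4}}

The observer of \cite{FLO} is a copy $(\hat u,\hat v)$ of \eqref{e1}--\eqref{e4} in which the actuated boundary condition is replaced by
\begin{equation}\label{obs}
\hat u_x(1,t)=\omega(t)+\tfrac12c_1\,[u(1,t)-\hat u(1,t)].
\end{equation}
Let $\mu\in(0,\pi/2)$ solve $\mu\tan\mu=c_1/2$, and put
\[
K_o=\mu^2+\rho-M.
\]

\begin{theorem}\label{thobs}
Let Assumption~\ref{A} hold and let $(u,v)$ be a solution of \eqref{e1}--\eqref{e4}. For all consistent $(\hat u_0,\hat v_0)$, the observer has a unique solution, and
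\[
\|u(t)-\hat u(t)\|+\|v(t)-\hat v(t)\|\le(1+M_v)e^{-K_ot}\|u_0-\hat u_0\|.
\]
Thus the error decays exponentially if $K_o>0$.
\end{theorem}

\begin{remark}
After the same two corrections, the rate $K_3$ of \cite[Thm.~6]{FLO} is at most $c_1+\rho-(M+\frac12)(1+N_{c_1})^2$. The Cauchy--Schwarz inequality in \eqref{N} gives $N_{c_1}\ge c_1/2$, so $\frac12(1+N_{c_1})^2\ge2N_{c_1}\ge c_1$. Hence $K_3\le\rho-M<K_o$.
\end{remark}

\subsection{Output feedback control laws}

Now let $\omega$ be given by \eqref{fb} with $\hat u$ in place of $u$. Stability of this loop is asserted in \cite[Thm.~7]{FLO} without a proof or a parameter condition. By Proposition~\ref{sharp}, some condition is needed.

\begin{theorem}\label{thout}
Let Assumption~\ref{A} hold and suppose that $0<m<\min(K,K_o)$. For all consistent data of the plant and the observer, the output feedback loop has a unique solution, and
\[
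\|u(t)\|+\|v(t)\|+\|\hat u(t)\|+\|\hat v(t)\|\le Ce^{-mt}(\|u_0\|+\|\hat u_0\|),
\]
where $C$ does not depend on $t$ or on the data.
\end{theorem}

\section{Proof of the main results}

The only auxiliary result is Lemma~\ref{lem} in the Appendix, the textbook existence statement for a Lipschitz perturbation of a self-adjoint operator.

\subsection{Proof of Theorem~\ref{main}}

\begin{proof}
\textbf{Step 1: The commutator.}
For $u\in X$ we have $(Bu)'=\frac12\int_0^xu+\frac x2u$, which vanishes at $0$. Since $u'(0)=0$,
\[
(Bu)''=\tfrac x2u'+u=Bu''+u.
\]
So $B$ is bounded on both $L^2$ and $X$. For real $s$, the operator $e^{sB}$ is then an automorphism of both spaces, with inverse $e^{-sB}$. Induction gives $(B^nu)''=B^nu''+nB^{n-1}u$. Multiplying by $s^n/n!$ and summing, we get
\begin{equation}\label{shift}
(e^{sB}u)''=e^{sB}(u''+su),\qquad u\in X.
\end{equation}

\textbf{Step 2: Identification of $T$.}
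Put $q=(x^2-y^2)/4$. By induction, $B^n$ has the Volterra kernel $\partial_x(q^n/n!)$ for $n\ge1$. Indeed, applying $B$ integrates a kernel in its first variable from $y$ to $x$, and then multiplies it by $x/2=q_x$. Hence $e^{sB}-I$ has the kernel $\partial_x\Phi_s$, where
\[
\Phi_s=\sum_{n\ge0}\frac{(sq)^n}{(n!)^2},\qquad
\partial_x\Phi_s=\frac{sx}2\sum_{n\ge0}\frac{(sq)^n}{n!\,(n+1)!}.
\]
With $\xi=(x+y)/2$ and $\zeta=(x-y)/2$, we have $q=\xi\zeta$ and $(\partial_x^2-\partial_y^2)\Phi_s=\partial_\xi\partial_\zeta\Phi_s=s\Phi_s$. Also, $\Phi_s$ is even in $y$, and $q=0$ on the diagonal. So $-\partial_x\Phi_{c_1}$ solves \eqref{ker}. It is the only solution: the difference $h$ of two solutions, extended evenly in $y$, satisfies $h=c_1\int_0^\xi\!\int_0^\zeta h$, and iterating gives $h=0$. Thus $T=e^{c_1B}$.

The norm of an integral operator is at most the $L^2$ norm of its kernel, so $\kappa\le(1+N)^2$. The series gives $|\partial_x\Phi_{\pm c_1}|\le\frac{c_1}2e^{c_1q}$, so by \eqref{N} we may take $N=N_{c_1}$.

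\textbf{Step 3: Well-posedness and decay.}
Put $\tilde u=Tu$. Differentiating \eqref{T} once shows that the boundary condition $u_x(1,t)=\omega(t)$, with $\omega$ given by \eqref{fb}, means $\tilde u_x(1,t)=0$. By Step~1, $T$ and $T^{-1}$ preserve the regularity class of solutions. By \eqref{red} and \eqref{shift}, the closed loop is therefore equivalent to
\begin{equation}\label{target}
\tilde u_t=(\Delta-c_1-\rho)\tilde u+TF(T^{-1}\tilde u),\qquad\tilde u(0)=Tu_0.
\end{equation}
The last term of the equation is $\kappa M$-Lipschitz and vanishes at $0$, and $\Delta\le0$. Lemma~\ref{lem} gives a unique solution, with $\|\tilde u(t)\|\le e^{-Kt}\|Tu_0\|$. It coincides with the mild solution considered in \cite{FLO}. Since $\|u\|\le\|T^{-1}\|\,\|\tilde u\|$ and $\|v\|\le M_v\|u\|$, estimate \eqref{est} follows.
\end{proof}

\subsection{Proof of Proposition~\ref{sharp}}

\begin{proof}
Rescaling the two error functions gives
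\[
(N_{c_1}^\circ)^2=\int_0^1e^{2x^2/c_1}dx\int_0^1e^{-2y^2/c_1}dy,
\]
so $1\le N^\circ_{c_1}\le e^{1/c_1}$.

1) The operator $S=(B+B^*)/2$ has kernel $\max(x,y)/4$, so the squares of its eigenvalues sum to $1/32$. Let $a,b\ge0$ be minimal with $-b\le S\le a$. Then $a^2+b^2\le1/32$, and hence $a+b\le1/4$. From
\[
\tfrac{d}{ds}\|e^{sB}u\|^2=2\langle Se^{sB}u,e^{sB}u\rangle
\]
we get $\|T\|\le e^{c_1a}$ and $\|T^{-1}\|\le e^{c_1b}$. Thus $\kappa\le e^{c_1/4}$. If $r_\gamma\le1$ and $c_1\le4\ln4$, then $M\le M^\circ$ and $\kappa\le4\le(1+N^\circ_{c_1})^2$.

2) Here $M^\circ=-\rho=1+\pi^2<11$ and $(1+N^\circ_{100})^2<5$, so $K_1^\circ>100-11-55>0$. The obstruction is the classical one: a scalar input cannot control a two-dimensional eigenspace \cite{Fa}. Let $\phi=1+\cos\pi x$. Since $\phi(1)=\phi'(0)=\phi'(1)=0$, integration by parts gives, for every input,
\[
\tfrac d{dt}\langle u,\phi\rangle=\langle u,\ \phi''+(1+\pi^2)(\phi-R\phi)\rangle.
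\]
The right side is zero because $R\phi=1+(1+\pi^2)^{-1}\cos\pi x$. The data $u_0=v_0=1$ are consistent, and they give $\langle u(t),\phi\rangle=1$ for all $t$.

3) Choose $n$ with $|\gamma+(n\pi)^2|=1/r_\gamma$. Take $f_1=f_2=f_3=0$ and $\beta=\sgn(\gamma+(n\pi)^2)$. For large $\alpha>0$, we can choose $\rho$ with
\[
r\alpha<\rho<r_\gamma\alpha-(n\pi)^2.
\]
The operator $A_0=\Delta-\rho+\alpha\beta R$ has compact resolvent and the positive eigenvalue $r_\gamma\alpha-(n\pi)^2-\rho$. The generator of \eqref{target} is
\[
A_0-c_1+\alpha\beta\,(e^{c_1B}Re^{-c_1B}-R),
\]
and its difference from $A_0$ tends to $0$ in norm as $c_1\to0$. Isolated eigenvalues of finite multiplicity vary continuously under bounded perturbations \cite[Ch.~IV, Sec.~3.5]{Ka}. So the closed loop is unstable for small $c_1$. However, the modified $K_1$ tends to $\rho-r\alpha>0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thobs}}

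\begin{proof}
Let $\Delta_1$ be the second derivative with domain $\{\er\in X:\er'(1)=-\frac12c_1\er(1)\}$. This Robin operator is self-adjoint and negative, with compact resolvent. Its eigenfunctions are $\cos\nu x$, where $\nu>0$ and $\nu\tan\nu=c_1/2$. Hence $\Delta_1\le-\mu^2$. By \eqref{red} and \eqref{obs}, $\hat u$ solves the observer equations exactly when $\er=u-\hat u$ solves
\begin{equation}\label{err}
\er_t=(\Delta_1-\rho)\er+F(u(t))-F(u(t)-\er).
\end{equation}
Lemma~\ref{lem} gives a unique solution, with $\|\er(t)\|\le e^{-K_ot}\|\er(0)\|$. Finally, $\|v-\hat v\|\le M_v\|\er\|$.
\end{proof}

\subsection{Proof of Theorem~\ref{thout}}

\begin{proof}
Put $\er=u-\hat u$ and $z=T\hat u+\er$. The map $(u,\hat u)\mapsto(z,\er)$ is an automorphism of $L^2\times L^2$ and of $X\times X$. The two boundary conditions at $x=1$ read
\[
\er_x(1)=-\tfrac12c_1\er(1),\qquad(T\hat u)_x(1)=\tfrac12c_1\er(1).
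\]
Given the first, the second is equivalent to $z_x(1)=0$. By \eqref{shift}, the loop is therefore equivalent to
\begin{align*}
z_t&=(\Delta-c_1-\rho)z+c_1\er+TF(\hat u)+F(u)-F(\hat u),\\
\er_t&=(\Delta_1-\rho)\er+F(u)-F(\hat u),
\end{align*}
where $\hat u=T^{-1}(z-\er)$ and $u=\hat u+\er$. Lemma~\ref{lem}, applied on $L^2\times L^2$, gives existence and uniqueness. With $d=c_1+(\kappa+1)M$, the first equation yields
\[
\tfrac12\big(\|z\|^2\big)'\le-K\|z\|^2+d\,\|z\|\,\|\er\|.
\]
By Gronwall's inequality and the bound on $\er$ in the preceding proof,
\[
\|z(t)\|\le e^{-\min(K,K_o)t}\big(\|z(0)\|+t\,d\,\|\er(0)\|\big).
\]
Returning to $(u,\hat u)$, and using $\|v\|\le M_v\|u\|$ and $\|\hat v\|\le M_v\|\hat u\|$, gives the claim.
\end{proof}

\section{Conclusions}

The backstepping transformation \eqref{T} is the exponential $e^{c_1B}$, and one commutator accounts for the target system. For globally Lipschitz nonlinearities, this proves the stabilization theorem of \cite{FLO} under the corrected condition \eqref{K1}. The exponential form also shows that $c_1+\rho>Me^{c_1/4}$ is sufficient. The argument uses the constant coefficients of the linear part, and we make no claim for variable ones.

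\appendix

\subsection{Useful results}

The following lemma is standard. Its proof is included for completeness.

\begin{lemma}\label{lem}
Let $A$ be a self-adjoint operator with compact resolvent on a real Hilbert space $\mathcal H$, with $A\le-\lambda$ for some $\lambda\in\mathbb R$. Let $G:[0,\infty)\times\mathcal H\to\mathcal H$ be continuous and $\Lambda$-Lipschitz in its second argument, with $G(t,0)=0$. For each $w_0\in\mathcal H$, the problem
\[
w'=Aw+G(t,w),\qquad w(0)=w_0,
\]
has exactly one solution in
\[
C([0,\infty);\mathcal H)\cap H^1_{\rm loc}((0,\infty);\mathcal H)\cap L^2_{\rm loc}((0,\infty);D(A)).
\]
It is the mild solution, and $\|w(t)\|\le e^{-(\lambda-\Lambda)t}\|w_0\|$.
\end{lemma}

\subsection{Proof of Lemma~\ref{lem}}

\begin{proof}
By the contraction principle \cite[Ch.~6, Thm.~1.2]{Pa}, there is a unique mild solution, that is, a unique continuous $w$ with
\[
w(t)=e^{tA}w_0+\int_0^te^{(t-s)A}g(s)\,ds,\qquad g(s)=G(s,w(s)).
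\]
Every solution in the stated class satisfies this formula, which gives uniqueness.

For regularity, move a multiple of the identity from $A$ to $G$, so that $A$ has eigenvalues $-a_n<0$. In an orthonormal eigenbasis,
\[
a_nw_n(t)=a_ne^{-a_nt}w_n(0)+\int_0^ta_ne^{-a_n(t-s)}g_n(s)\,ds.
\]
The first term is at most $|w_n(0)|/t$ in absolute value. By Young's inequality, the second has $L^2(0,\tau)$ norm at most that of $g_n$. Summing squares shows that $Aw$, and hence $w'=Aw+g$, lies in $L^2(\delta,\tau;\mathcal H)$ for $0<\delta<\tau$.

With the original $A$ and $G$, we then have $\frac12(\|w\|^2)'\le-(\lambda-\Lambda)\|w\|^2$ almost everywhere. Apply Gronwall's inequality on $[\delta,t]$ and let $\delta\to0$.
\end{proof}

\end{document}
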